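# Parities and the Limits of Learning in the Infinite Attribute Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *infinite attribute model* of Blum (1992), an example is a short list of attributes from an unbounded vocabulary. The learner's running time and number of mistakes must be polynomial in the length of the examples and the size of the target. Blum (1998) asked whether parity functions can be learned in this model.

In this work, we show that they cannot, assuming that sparse Learning Parity with Noise is hard in the low-noise regime of Alekhnovich (2003). The lower bound holds for randomized and improper learners, and extends to weak prediction from i.i.d. examples. For weak prediction we also prove an unconditional equivalence: polynomial-size predictors exist if and only if polynomial-size circuits can refute *every* sparse linear system with a random right-hand side, tolerating polynomially more errors than Gaussian elimination.

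We then consider the theorem of Blum, Hellerstein and Littlestone (1995), that attribute-efficient learnability implies learnability in the infinite attribute model. Under the same hardness assumption, its converse is false. Unconditionally, learnability in the infinite attribute model is equivalent to a different property: each exception to the target costs a number of mistakes that is polynomially smaller than the number of attributes.

## 1 Introduction

In many learning problems the vocabulary of attributes is huge, while each example uses very few of them. A document, for instance, contains a small fraction of all words and phrases. The infinite attribute model (Blum, 1992) formalizes this situation. Each example lists at most $n$ attributes, the target has size at most $s$, and the learner should be efficient in terms of $n$ and $s$. Blum showed that conjunctions, disjunctions, and CNF and DNF formulas of constant width can be learned in this model.

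Blum, Hellerstein and Littlestone (1995) gave a general sufficient condition. A class that is closed under projections and embeddings is learnable in the infinite attribute model whenever it is *attribute-efficiently* learnable, that is, learnable over $N$ attributes in polynomial time with $\mathrm{poly}(s,\log N)$ mistakes. This condition is not known to hold for parities, which Gaussian elimination learns with $O(N)$ mistakes. Whether parities are learnable in the infinite attribute model is one of the open problems listed by Blum (1998). A companion question is whether the sufficient condition is also necessary.

The usual evidence against attribute-efficient learning of parities does not answer either question. It rests on the difficulty of finding a sparse solution to $N/2$ dense random equations. Such equations have $n=\Theta(N)$ attributes each, and the infinite attribute model allows $\mathrm{poly}(n)$ mistakes. A lower bound therefore needs a long sequence of unpredictable labels in which both the examples and the target are short.

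In this work, we answer both questions in the negative, assuming the hardness of low-noise sparse Learning Parity with Noise (sparse LPN). The lower bound is quantitative. If sparse LPN in dimension $d$ is hard with $d^\delta$ errors, then no polynomial-time learner for parities has a mistake bound of $\mathrm{poly}(n)\cdot s^c$ with $c<1/\delta$.

We also prove three unconditional results. First, in the stochastic setting, a hardness assumption of this type is necessary as well as sufficient. Second, the converse of the theorem of Blum, Hellerstein and Littlestone holds if and only if *every* closed learnable class is attribute-efficiently learnable. Third, learnability in the infinite attribute model is characterized by the cost of exceptions over a finite set of attributes.

## 2 Related work

Attribute-efficient learning originates with Littlestone (1988). For parities of $s$ out of $N$ attributes, Klivans and Servedio (2006) gave a polynomial-time algorithm that uses roughly $N^{1-1/s}$ examples, and Buhrman, García-Soriano and Matsliah (2010) obtained a similar mistake bound. In the infinite attribute model, these results give bounds that are exponential in $s$. Servedio (2000) proved cryptographic lower bounds on attribute-efficient learning for specially constructed classes. We are not aware of an earlier superpolynomial lower bound stated for parities in the infinite attribute model.

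Sparse LPN was proposed as a hardness assumption by Alekhnovich (2003) and is widely used in cryptography (e.g., Applebaum, Barak and Wigderson, 2010). Algorithms for its low-noise regime were given by Dao and Jain (2024) and by Chen, Shu and Zhou (2025). Refuting a system with an arbitrary sparse matrix and a random right-hand side is known as semirandom refutation (see Guruswami, Kothari and Manohar, 2022).

The closest work to our lower bound concerns pseudorandom correlation functions. The variable-density LPN assumption of Boyle et al. (2020) states, in our terms, that a particular short parity of short examples is pseudorandom. It thus essentially postulates a lower bound of the kind we seek. Braun et al. (2025) obtained pseudorandom correlation functions by applying sparse LPN recursively. The recursion in Section 4.1 and its hybrid analysis are the ones used in that work. We apply them with constant stretch to obtain learning lower bounds, and with worst-case matrices and errors to obtain the equivalence.

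Our proofs use several other known techniques. The passage between prediction and refutation follows Yao (1982), Vadhan (2017), and Kothari and Livni (2018). The minimax argument in Section 5 is of the kind used for instance compression by Drucker (2015), with strategies sparsified as in Lipton and Young (1994). In Sections 5.1 and 6.2 we select attributes by thresholding their frequencies, and fit a model over them separately. Sabato (2023) uses this two-stage technique for learning with feature feedback. Restarting a learner that exceeds its mistake bound is a standard way to handle exceptions (see, e.g., Bar Oz, Lechner and Sabato, 2026).

## 3 Setting and Preliminaries

Attributes are positive integers, and an *example* is a finite set $x$ of attributes. We write $x_i=1$ if $i\in x$ and $x_i=0$ otherwise. A *concept* is a Boolean function $f$ of examples that depends on a finite set $\mathrm{rel}(f)$ of *relevant* attributes. A class $\mathcal C$ of concepts comes with a size measure satisfying $\mathrm{size}(f)\ge\max\{1,|\mathrm{rel}(f)|\}$.

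A class is *closed* if it is closed under injectively renaming attributes (embedding) and under fixing an attribute to $0$ or $1$ (projection), and neither operation increases size. The class $\mathrm{PAR}$ of parities consists of the functions $x\mapsto b+|x\cap S| \bmod 2$, for $b\in\{0,1\}$ and finite $S$, with size $\max\{1,|S|\}$. It is closed.

In each round of online learning, the learner receives an example, predicts its label, and observes the true label. The learner is given integers $n,s,N\ge2$. All examples have at most $n$ attributes, the target has size at most $s$, and all the attributes involved are in $[N]=\{1,\dots,N\}$. Logarithms are in base 2. We distinguish three notions of efficient learning.

| A class is | if the time per round is | and the number of mistakes is |
|---|---|---|
| *learnable* | $\mathrm{poly}(N,s)$ | $\mathrm{poly}(N,s)$ |
| *IA-learnable* (infinite attribute model) | $\mathrm{poly}(n,s,\log N)$ | $\mathrm{poly}(n,s,\log N)$ |
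| *AE-learnable* (attribute-efficient) | $\mathrm{poly}(N,s)$ | $\mathrm{poly}(s,\log N)$ |

In the infinite attribute model, $\log N$ is the length of an attribute's name. Allowing the mistake bound to depend on it strengthens our lower bounds. The mistake bounds of our two algorithms do not depend on it.

Learners are deterministic unless stated otherwise. For a randomized learner, we count the expected number of mistakes on a fixed sequence. Learners are clocked, so they make a prediction within their time bound even if the sequence is inconsistent with the class. To run a deterministic learner *lazily* is to restore its previous state after each correct prediction. Its guarantees then apply to the subsequence on which it errs.

All linear algebra is over $\mathbb F_2$. The number of ones in a vector $e$ is denoted by $|e|$. A matrix is *$w$-sparse* if each row has at most $w$ ones. We write $U$ for a uniformly random vector of the appropriate length. Circuits are randomized and may draw uniform integers from a given range. For a circuit $D$, a matrix $B$ and a vector $e$, let

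$$\mathrm{adv}(D;B,e):=\mathbb P[D(B,Bz+e)=1]-\mathbb P[D(B,U)=1],$$

where $z$ is uniformly random.

**Definition 1 (Low-noise sparse LPN).** For $\delta\in(0,1)$, the assumption $\mathrm{SLPN}(\delta)$ states that there is an integer $w\ge2$ with the following property. For every integer $\sigma\ge2$, there are distributions $\mathcal D_d$, $d\in\mathbb N$, over pairs $(B,e)$ with a $w$-sparse $B\in\mathbb F_2^{\sigma d\times d}$ and $|e|\le d^\delta$, such that every polynomial-size circuit family $(D_d)$ satisfies

$$\mathbb E_{(B,e)\sim\mathcal D_d}[\mathrm{adv}(D_d;B,e)]\le 1/\log^2 d\quad\text{for all sufficiently large }d.$$

The standard candidate has three random ones in each row and $\lfloor d^\delta\rfloor$ random errors. This is the parameter regime from which Alekhnovich (2003) derived near-linear inapproximability of the nearest codeword problem. We state it in the now usual form of indistinguishability from uniform. For fixed $\sigma$ and $\delta$, the attacks on this candidate that we know of take time $\exp(d^{\Omega(1)})$. Definition 1 only requires that *some* distribution be hard, and only against circuits of polynomial size.

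## 4 Parities in the adversarial setting

The halving algorithm learns parities with $O(s\log N)$ mistakes, but it is not efficient. The following theorem shows that efficient learners are far from this bound, even if they may spend time polynomial in $N$.

**Theorem 1.** *Assume $\mathrm{SLPN}(\delta)$, and let $a\ge0$ and $0\le c<1/\delta$. No randomized learner for $\mathrm{PAR}$ that runs in time $\mathrm{poly}(n,s,N)$ per round has a mistake bound of $O((n\log N)^a s^c)$. In particular, if $\mathrm{SLPN}(\delta)$ holds for all $\delta\in(0,1)$, then $\mathrm{PAR}$ is neither IA-learnable nor AE-learnable, even by randomized learners.*

In Section 4.1 we compose several noisy linear systems into one noiseless learning problem. Theorem 1 is derived in Section 4.2.

### 4.1 Composing sparse linear systems

We view the rows of a matrix $X\in\mathbb F_2^{M\times N}$ as $M$ examples. Then $Xv$ is their label vector under the parity with coefficient vector $v$. We will use a learner only to distinguish such labels from random ones.

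**Definition 2.** An *$(n,s,N,M)$-test with gap $\gamma$* is a circuit $T$ such that for every $n$-sparse $X\in\mathbb F_2^{M\times N}$ and every $v$ with $|v|\le s$,

$$\mathbb P[T(X,Xv)=1]-\mathbb P[T(X,U)=1]\ge\gamma .$$

Fix integers $w\ge2$ and $k$, and dimensions $d_0,\dots,d_h$. For $j\in[h]$, let $I_j$ be the set of pairs $(B,e)$ in which $B\in\mathbb F_2^{d_j\times d_{j-1}}$ is $w$-sparse and $e\in\mathbb F_2^{d_j}$ satisfies $|e|\le k$. A *chain* is a tuple

$$u=((B_1,e_1),\dots,(B_h,e_h))\in I_1\times\dots\times I_h.$$

A chain defines the recursion $z_j=B_jz_{j-1}+e_j$. We introduce one attribute for each coordinate of $z_0,e_1,\dots,e_h$, and one example for each coordinate of $z_h$. The errors thereby become relevant attributes of a noiseless target. The resulting parameters are

$$n=2w^h,\qquad s=d_0+hk,\qquad N=\sum_{j=0}^h d_j,\qquad M=d_h.\tag{1}$$

**Lemma 2.** *Let $T$ be a test with gap $\gamma$ and the parameters in Eq. (1). For every chain $u$ and $j\in[h]$ there is a circuit $D_{j,u}$, of size polynomial in $N$ and the size of $T$, such that:*

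- *$D_{j,u}$ does not depend on the $j$-th pair of $u$.*
- *For every chain $u$, $\ \sum_{j=1}^h\mathrm{adv}(D_{j,u};B_j,e_j)\ge\gamma$.*

*Proof.* Let $P_h$ be the identity matrix of order $d_h$, and let $P_{j-1}=P_jB_j$ for $j\in[h]$. Set

$$X=[P_0\mid P_1\mid\dots\mid P_h]\in\mathbb F_2^{M\times N}.$$

The matrix $P_j$ is $w^{h-j}$-sparse. Hence each row of $X$ has at most $\sum_{j=0}^h w^{j}\le n$ ones.

For $0\le j\le h$ and $y\in\mathbb F_2^{d_j}$, define $F_j(y)=P_jy+\sum_{i>j}P_ie_i$. Then

$$F_h(y)=y,\qquad F_{j-1}(z)=F_j(B_jz+e_j),\qquad F_0(z)=X\cdot(z,e_1,\dots,e_h).$$

Let $p_j=\mathbb P[T(X,F_j(U))=1]$. For every $z\in\mathbb F_2^{d_0}$, the vector $(z,e_1,\dots,e_h)$ has at most $s$ ones. Therefore $p_0-p_h\ge\gamma$.

On input $(B,y)$, the circuit $D_{j,u}$ computes the matrix $X$ with $B$ in place of $B_j$, and outputs $T(X,F_j(y))$. The map $F_j$ involves only pairs with index larger than $j$, so the first claim holds. The identity for $F_{j-1}$ gives $\mathrm{adv}(D_{j,u};B_j,e_j)=p_{j-1}-p_j$. Summing over $j$ gives the second claim. ∎

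### 4.2 Proving the mistake lower bound

Suppose that $d_j=\sigma d_{j-1}$. Each level of the chain multiplies the number of examples by $\sigma$, multiplies their length by $w$, and only adds $k$ to the size of the target. Taking $\sigma$ much larger than $w$ gives the following.

**Lemma 3.** *Assume $\mathrm{SLPN}(\delta)$, and let $A,a,c\ge0$ with $c\delta<1$. There is no family of $(n,s,N,M)$-tests with gap $1/4$ and size $\mathrm{poly}(n,s,N,M)$ that covers all parameters satisfying*

$$M\ge A(n\log N)^a s^c.\tag{2}$$

*Proof.* Suppose that such a family exists. Let $w$ be as in Definition 1. Fix an integer $\sigma\ge 2$ so large that $\eta:=\log w/\log\sigma$ satisfies $a\eta+c\delta<1$. Let $\mathcal D_d$ be the distributions given by Definition 1 for this $\sigma$.

For a large integer $L$, set

$$M=\sigma^L,\qquad h=L-\lceil\delta L\rceil,\qquad d_j=\sigma^{\lceil\delta L\rceil+j},\qquad k=\lfloor M^\delta\rfloor .$$

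The parameters in Eq. (1) satisfy $n\le2M^\eta$, $s\le(\sigma+L)M^\delta$ and $N\le2M$. The right-hand side of Eq. (2) is thus at most $M^{a\eta+c\delta}\,\mathrm{polylog}(M)$. Hence Eq. (2) holds for large $L$, and Lemma 2 applies with $\gamma=1/4$.

Draw a chain $u$ whose pairs $(B_j,e_j)\sim\mathcal D_{d_{j-1}}$ are independent. This is a valid chain, since $|e_j|\le d_{j-1}^\delta\le M^\delta$. By Lemma 2, some $j$ satisfies

$$\mathbb E[\mathrm{adv}(D_{j,u};B_j,e_j)]\ge\frac1{4h}.$$

Since $D_{j,u}$ does not depend on the $j$-th pair, we can fix the other pairs so that this inequality continues to hold.

Write $d=d_{j-1}$, and note that $d\ge M^\delta$. We have obtained a circuit of size $\mathrm{poly}(M)=\mathrm{poly}(d)$ whose expected advantage under $\mathcal D_d$ is at least $1/(4L)\ge\delta/(4\log d)$. Letting $L\to\infty$ gives such circuits for infinitely many $d$, contradicting $\mathrm{SLPN}(\delta)$. ∎

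*Proof of Theorem 1.* Suppose that a learner as in the theorem makes at most $K=A'(n\log N)^as^c$ mistakes, and let $M\ge4K$. Define a test as follows. On input $(X,y)$, run the learner on the rows of $X$ in order, with labels $y$. Then choose a uniformly random round, and accept if the prediction in that round was correct.

If $y=Xv$ with $|v|\le s$, the test accepts with probability at least $1-K/M\ge3/4$. If $y$ is uniform, each label is independent of its prediction, so the test accepts with probability $1/2$. The test has size $\mathrm{poly}(n,s,N,M)$. This contradicts Lemma 3 with $A=4A'$. ∎

## 5 The stochastic setting: a necessary and sufficient assumption

We next consider examples that are drawn i.i.d. from an unknown distribution, and ask only for a small advantage over random guessing.

**Definition 3.** $\mathrm{PAR}$ is *weakly IA-predictable* if there is an integer $c\ge1$ such that for all $n,s,N\ge2$ there are an integer $m\le(ns\log N)^c$ and a circuit of size $\mathrm{poly}(n,s,\log N)$ with the following property. For every distribution over subsets of $[N]$ of size at most $n$, and every parity over $[N]$ of size at most $s$, the circuit, given $m$ labeled draws, predicts the label of a further draw correctly with probability at least $1/2+1/m$.

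Any polynomial-time PAC learner in the infinite attribute model yields such a predictor, provided that its hypotheses can be evaluated efficiently. We compare this task with a problem about linear systems whose solutions need not be sparse.

**Definition 4.** A *$(w,d,M,k)$-refuter* is a circuit $R$ such that for every $w$-sparse $B\in\mathbb F_2^{M\times d}$:

- $\mathbb P[R(B,Bz+e)=1]\ge2/3$ for every $z$ and every $e$ with $|e|\le k$.
- $\mathbb P[R(B,U)=1]\le1/3$.

Gaussian elimination tolerates on the order of $M/d$ errors. Indeed, split the rows into blocks of size $2d$, and accept if some block is consistent. This is a refuter whenever $k<\lfloor M/(2d)\rfloor$ and $2^d\ge3M$. The next theorem shows that learning parities amounts to improving on the threshold $M/d$ by a factor equal to the sparsity, at any polynomial size of one's choice.

**Theorem 4.** *The following are equivalent.*

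1. *$\mathrm{PAR}$ is weakly IA-predictable.*
2. *There is a constant $C$ such that for every integer $\lambda\ge2$, there are $d,M\le\lambda^C$ and a $(\lambda,d,M,\lambda M/d)$-refuter of size at most $\lambda^C$.*

*If $\mathrm{SLPN}(\delta)$ holds for all $\delta\in(0,1)$, then both statements are false.*

### 5.1 From refutation to prediction

Assume statement 2. Add a dummy attribute to every example, so that the target can be written without a constant term. Examples now have at most $n'=n+1$ attributes, and the target has at most $s'=s+1$ relevant attributes. Let $R$, $d$ and $M$ be given by statement 2 for $\lambda=n's'$.

Given $M$ examples, call an attribute *frequent* if it occurs in more than $n'M/d$ of them. There are fewer than $d$ frequent attributes. Let $B\in\mathbb F_2^{M\times d}$ be the incidence matrix of the examples and the frequent attributes, padded with zero columns. This matrix is $\lambda$-sparse and does not depend on the labels.

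At most $s'\cdot n'M/d=\lambda M/d$ of the examples contain an infrequent relevant attribute. Hence the vector of true labels has the form $Bz+e$ with $|e|\le\lambda M/d$.

For $M$ i.i.d. examples, let $q_i$ be the probability that $R$ accepts when the first $i$ labels are the true ones and the rest are uniform. By Definition 4, $q_M-q_0\ge1/3$.

The predictor chooses $i\in[M]$ uniformly. It places the test example in position $i$ and training examples in the other positions. It keeps the true labels before position $i$, and draws uniform labels $b_i,\dots,b_M$ for the remaining positions. It outputs $b_i$ if $R$ accepts, and $1-b_i$ otherwise.

Fix $i$. Conditioned on $b_i$ being correct, $R$ accepts with probability $q_i$. Conditioned on $b_i$ being incorrect, it accepts with probability $2q_{i-1}-q_i$. The prediction is therefore correct with probability $1/2+q_i-q_{i-1}$. The average over $i$ is at least $1/2+1/(3M)$, so statement 1 holds with $m=3M$.

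### 5.2 From prediction to refutation

We first turn a weak predictor into a test with a constant gap.

**Lemma 5.** *Given a predictor as in Definition 3 and $M\ge2^{10}m^6$, there is an $(n,s,N,M)$-test with gap $1/2$ and size $\mathrm{poly}(n,s,N,M)$.*

*Proof.* On input $(X,y)$, run the predictor $8m^2$ times. In each run, use $m+1$ independent uniformly random rows as the training examples and the test example. Accept if at least a $1/2+1/(2m)$ fraction of the predictions agree with $y$.

If $y=Xv$ with $|v|\le s$, then by Hoeffding's inequality the test accepts with probability at least $1-e^{-4}$.

Suppose that $y$ is uniform. At most $16m^3$ row indices are drawn, so some index repeats with probability at most $128m^6/M\le1/8$. Conditioned on no repetition, the successes of the runs are independent fair coins. The test thus accepts with probability at most $1/8+e^{-4}$. The gap is at least $7/8-2e^{-4}>1/2$. ∎

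Since $m\le(ns\log N)^c$, Lemmas 3 and 5 show that statement 1 contradicts $\mathrm{SLPN}(\delta)$ for $\delta<1/(6c)$. Together with Section 5.1, this proves the last claim of Theorem 4.

It remains to derive statement 2 from statement 1. Fix $\lambda\ge2$, and consider chains with

$$h=12c+1,\qquad \sigma=2^{10}\big(1250h^4\lambda^{h+2}\big)^{6c},\qquad w=\lambda,\qquad d_j=\sigma^j,\qquad k=24h\lambda\sigma .$$

Here $h$ is a constant, and the other quantities are polynomial in $\lambda$. The parameters in Eq. (1) satisfy $n=2\lambda^h$ and $\log N\le1+h\log\sigma\le s\le25h^2\lambda\sigma$. Consequently,

$$2^{10}m^6\le2^{10}(ns^2)^{6c}\le\sigma\cdot\sigma^{12c}=d_h .$$

By Lemma 5, Lemma 2 applies with $\gamma=1/2$, and its circuits have size $\mathrm{poly}(\lambda)$.

Lemma 2 says that every chain has a level that can be distinguished from random. We now show that at one of the levels, a single circuit distinguishes every pair.

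**Lemma 6.** *There are $j\in[h]$ and a circuit $D$ of size $\mathrm{poly}(\lambda)$ such that $\mathrm{adv}(D;B,e)\ge1/(4h)$ for all $(B,e)\in I_j$.*

*Proof.* For each $j$, consider the finite zero-sum game in which the maximizer chooses a chain $u$, the minimizer chooses $(B,e)\in I_j$, and the payoff is $\mathrm{adv}(D_{j,u};B,e)$.

Suppose that all $h$ games have value less than $1/(2h)$. By the minimax theorem, for each $j$ there is a distribution $\mu_j$ over $I_j$ against which every chain has expected payoff less than $1/(2h)$. Draw $u\sim\mu_1\times\dots\times\mu_h$. Since $D_{j,u}$ is independent of the $j$-th pair of $u$,

$$\mathbb E\Big[\sum_{j=1}^h\mathrm{adv}(D_{j,u};B_j,e_j)\Big]<\frac12 .$$

This contradicts Lemma 2.

Hence, for some $j$, there is a distribution $\nu$ over chains with expected payoff at least $1/(2h)$ against every pair in $I_j$. Draw $t$ chains independently from $\nu$. Payoffs lie in $[-1,1]$, so for a fixed pair the average payoff is below $1/(4h)$ with probability at most $\exp(-t/(32h^2))$.

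We have $\ln|I_j|\le d_j(d_{j-1}+1)$. By a union bound, there is a list of $t=\mathrm{poly}(\lambda)$ chains whose average payoff is at least $1/(4h)$ against all pairs. The circuit $D$ chooses a uniformly random chain $u$ from this list and runs $D_{j,u}$. ∎

We now build the refuter. Take $j$ and $D$ from Lemma 6, and let $\alpha=1/(4h)$. For a $\lambda$-sparse $B\in\mathbb F_2^{d_j\times d_{j-1}}$ and a vector $y$, define

$$\Delta(B,y)=\mathbb P[D(B,y+Bz)=1]-\mathbb P[D(B,U)=1],$$

where $z$ is uniform. If $y=Bz'+e$ with $|e|\le k$, then $\Delta(B,y)=\mathrm{adv}(D;B,e)\ge\alpha$. If $y$ is uniform, then $\Delta(B,y)$ has mean zero and is at least $-1$. In that case Markov's inequality gives

$$\mathbb P_y[\Delta(B,y)\ge\alpha/2]\le\frac1{1+\alpha/2}\le1-\frac\alpha3 .$$

The refuter receives a system with $d=d_{j-1}$ variables and $M'=24hd_j$ equations, and splits it into $24h$ blocks of $d_j$ equations. It estimates $\Delta$ on each block by sampling. With $O(h^2\log h)$ calls to $D$ per block, all the estimates are accurate to within $\alpha/4$ with probability at least $0.9$. The refuter accepts if all the estimates are at least $3\alpha/4$.

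If the system has at most $k$ errors, then so does every block, and the refuter accepts with probability at least $0.9$. If the right-hand side is uniform, then the blocks are independent, and the refuter accepts with probability at most

$$(1-\alpha/3)^{24h}+0.1\le e^{-2}+0.1<1/3 .$$

Finally, $k=24h\lambda\sigma=\lambda M'/d$, and $d$, $M'$ and the size of the refuter are polynomial in $\lambda$. This establishes statement 2, and Theorem 4 follows. ∎

## 6 Learnability of general classes

For closed classes, AE-learnability implies IA-learnability (Blum, Hellerstein and Littlestone, 1995). IA-learnability in turn implies learnability, by taking $n=N$. Theorem 1 shows that the second implication cannot be reversed under the sparse LPN assumption. In Section 6.1 we show the same for the first. In Section 6.2 we give a condition that is equivalent to IA-learnability.

### 6.1 Attribute efficiency is not necessary

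**Theorem 7.** *For every closed learnable class $\mathcal C$ there is a closed IA-learnable class $\mathcal C^\pm$ such that any AE learner for $\mathcal C^\pm$, deterministic or randomized, yields an AE learner of the same kind for $\mathcal C$.*

The construction pairs each relevant attribute with its complement, so that a single positive example contains a member of every pair.

A *guard* $G$ is a finite set of constraints on pairwise disjoint sets of attributes. Each constraint has the form $x_i=0$, $x_i=1$ or $x_i\ne x_j$. Let $R(G)$ be the set of attributes that appear in $G$. The class $\mathcal C^\pm$ contains the constant $0$, with size $1$, and all the concepts

$$f(x)=\mathbb I[x\text{ satisfies }G]\cdot g(x),$$

where $G$ is a guard, $g\in\mathcal C$, and every relevant attribute of $g$ appears in an inequality constraint of $G$. The size of a nonzero $f$ is the smallest value of $\mathrm{size}(g)+|R(G)|$ over such representations.

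**Lemma 8.** *The class $\mathcal C^\pm$ is closed, and an AE learner for $\mathcal C^\pm$ yields one for $\mathcal C$.*

*Proof.* Closure under renaming is immediate. Consider fixing $x_i=b$.

- If $i\notin R(G)$, then $f$ is unchanged.
- If $i$ appears in a constraint $x_i=b'$, then either $f$ becomes $0$ or the constraint can be dropped.
- If $i$ appears in a constraint $x_i\ne x_j$, replace this constraint by $x_j=1-b$, and fix both attributes in $g$.

In each case the result is in $\mathcal C^\pm$, and the size does not increase.

Now let $g\in\mathcal C$ be a target over $[N]$ of size at most $s$. Together with the guard $\{x_i\ne x_{N+i}\mid i\in\mathrm{rel}(g)\}$, it defines a concept $f\in\mathcal C^\pm$ over $[2N]$ of size at most $3s$. Map each example $x$ to $x'=x\cup\{N+i\mid i\in[N]\setminus x\}$. Then $f(x')=g(x)$, so running the learner for $\mathcal C^\pm$ on the mapped examples learns $g$. ∎

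We now describe an IA learner for $\mathcal C^\pm$. It predicts $0$ until the first positive example arrives. Call this example $V$, and let $(G,g)$ be a smallest representation of the target.

Since $V$ satisfies $G$, exactly one attribute of each inequality in $G$ belongs to $V$. Define $\pi(x)=(x_i,1-x_i)_{i\in V}$, viewed as an example over $[2n]$. On examples that satisfy $G$, each relevant attribute of $g$ equals its own coordinate of $\pi(x)$. Hence some renaming $g'\in\mathcal C$ of $g$ satisfies

$$f(x)=g'(\pi(x))\quad\text{whenever }x\text{ satisfies }G.\tag{3}$$

Let $\mathcal A$ be a learner for $\mathcal C$ over $[2n]$, with mistake bound $K=\mathrm{poly}(n,s)$. Algorithm 1 runs $\mathcal A$ while maintaining a set $W$ of admitted attributes and a set $\Gamma$ of conjectured constraints.

> **Algorithm 1: Learning $\mathcal C^\pm$ after the first positive example $V$**
>
> To *admit* an example: for each of its attributes $j\notin W$, add $j$ to $W$, and add to $\Gamma$ the constraint $x_j=0$ and the constraints $x_i\ne x_j$ for all $i\in V$.
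>
> Set $W\leftarrow V$ and $\Gamma\leftarrow\{x_i=1\mid i\in V\}$. Start a lazy copy of $\mathcal A$. For each example $x$:
>
> 1. If $x$ violates a constraint in $\Gamma$, predict $0$. If the label is $1$:
>    - If one of the violated constraints has the form $x_i=1$, admit $x$.
>    - Delete from $\Gamma$ all the constraints that $x$ violates.
> 2. Otherwise, predict as $\mathcal A$ does on $\pi(x)$. Once the current copy of $\mathcal A$ has made $K+1$ mistakes, admit these $K+1$ examples and start a new lazy copy.

**Lemma 9.** *At any time, if $x$ satisfies $\Gamma$ and $x\cap R(G)\subseteq W$, then $x$ satisfies $G$.*

*Proof.* Constraints are deleted only by positive examples. Hence a constraint of $G$ that enters $\Gamma$ stays there. We check each type of constraint in $G$.

For a constraint $x_i=1$, we have $i\in V$. The constraint is therefore in $\Gamma$ from the start.

For a constraint $x_j=0$, we have $j\notin V$. If $j\in W$, the constraint is in $\Gamma$. If $j\notin W$, then $x_j=0$ by assumption.

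For a constraint $x_i\ne x_j$, assume without loss of generality that $i\in V$ and $j\notin V$. If $j\in W$, the constraint is in $\Gamma$. If $j\notin W$, then $x_j=0$ by assumption. In this case the constraint $x_i=1$ is still in $\Gamma$, because a positive example that deleted it would have contained $j$ and would have been admitted. Thus $x_i=1\ne x_j$. ∎

*Proof of Theorem 7.* By Lemma 8, it remains to analyze Algorithm 1.

Suppose that a copy of $\mathcal A$ makes $K+1$ mistakes. Then one of these examples has $f(x)\ne g'(\pi(x))$, and by Eq. (3) it violates $G$. By Lemma 9, when it arrived it contained an attribute of $R(G)\setminus W$. This attribute is in $W$ by the time the next copy starts.

There are therefore at most $s$ restarts, and fewer than $(s+1)(K+1)$ mistakes in step 2.

Each admission in step 1 deletes one of the at most $n$ initial constraints. Thus at most $n+s(K+1)$ examples are admitted overall, and at most

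$$n+n(n+1)\big(n+s(K+1)\big)$$

constraints are ever added to $\Gamma$. Every mistake in step 1 deletes one of them. The total number of mistakes is $\mathrm{poly}(n,s)$, and each round takes time $\mathrm{poly}(n,s,\log N)$. ∎

**Corollary 10.** *IA-learnability implies AE-learnability for all closed classes if and only if every closed learnable class is AE-learnable. If $\mathrm{SLPN}(\delta)$ holds for all $\delta\in(0,1)$, then among closed classes,*

$$\text{AE-learnable}\ \subsetneq\ \text{IA-learnable}\ \subsetneq\ \text{learnable}.$$

*Proof.* The "only if" direction is Theorem 7. The "if" direction holds because IA-learnable classes are learnable. By Theorems 1 and 7, the first inclusion is strict because of $\mathrm{PAR}^\pm$, and the second because of $\mathrm{PAR}$. ∎

### 6.2 A characterization by the cost of exceptions

A sequence has at most $k$ *exceptions* if some concept in the class, of size at most $s$, agrees with all but at most $k$ of its labels. The learner is not given $k$.

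**Theorem 11.** *For a closed class $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is IA-learnable.*
2. *For some $\epsilon\in(0,1)$ and polynomials $p,q$, there is a learner with time $\mathrm{poly}(N,s)$ per round that makes at most*
$$p(N,s)+k\cdot N^{1-\epsilon}q(n,s)$$
*mistakes on every sequence with at most $k$ exceptions.*

The polynomial $p$ is arbitrary, so statement 2 does not require attribute efficiency on sequences without exceptions.

*Proof.* Assume statement 1, with mistake bound $K=\mathrm{poly}(n,s,\log N)$. We may assume that $n\le N$. Restart the learner whenever it has made $K+1$ mistakes. Every completed run contains an exception, so there are at most $K+k(K+1)$ mistakes. This gives statement 2 with $\epsilon=1/2$.

Now assume statement 2, with learner $\mathcal A$. We may take $p$ and $q$ to have positive integer values. Set

$$N_0=\big\lceil(2ns^2q(n,s))^{1/\epsilon}\big\rceil,\qquad \rho=N_0^{1-\epsilon}q(n,s),\qquad \tau=2p(N_0,s).$$

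Then $2ns^2\rho\le N_0$. We use Algorithm 2.

> **Algorithm 2: Discovering attributes through exceptions**
>
> Set $V\leftarrow\emptyset$, and repeat the following phase.
>
> 1. Identify $V$ with a subset of $[N_0]$, and start a lazy copy of $\mathcal A$ over $[N_0]$.
> 2. On each example $x$, predict as $\mathcal A$ does on $x\cap V$, until $\tau$ mistakes have been made.
> 3. Add to $V$ every attribute that occurs in at least $\tau/(2s\rho)$ of these $\tau$ examples.

Let $f$ be the target, and consider a completed phase that starts with $|V|\le N_0$. Since $\mathcal C$ is closed, the concept $f_V(x)=f(x\cap V)$ is, after renaming, a member of $\mathcal C$ over $[N_0]$ of size at most $s$.

Let $k$ be the number of mistakes in the phase on examples with $f(x)\ne f_V(x)$. The guarantee of $\mathcal A$ gives $\tau\le\tau/2+k\rho$, so $k\ge\tau/(2\rho)$. Each of these $k$ examples contains an attribute of $\mathrm{rel}(f)\setminus V$. Some such attribute therefore occurs in at least $\tau/(2s\rho)$ of them, and is added to $V$.

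The $\tau$ examples contain at most $n\tau$ occurrences of attributes, so the phase adds at most $2ns\rho$ attributes.

By induction, after $i$ completed phases $V$ contains at least $i$ relevant attributes and at most $2ns\rho i$ attributes in total. Hence $i\le s$, and the condition $|V|\le N_0$ is maintained. The algorithm makes fewer than $(s+1)\tau=\mathrm{poly}(n,s)$ mistakes, and runs in time $\mathrm{poly}(n,s,\log N)$ per round. ∎

## 7 Conclusions

Under the low-noise sparse LPN assumption, parities cannot be learned in the infinite attribute model, and this model lies strictly between attribute-efficient learning and ordinary mistake-bound learning. In the stochastic setting, predicting parities with polynomial-size circuits is equivalent to refuting sparse linear systems polynomially beyond the threshold of Gaussian elimination.

Our equivalence is non-uniform, and we do not know whether a refuter also yields an online learner. We also do not know whether the lower bound follows from LPN with dense equations. Blum (1998) asked the same question for decision lists, which we have not addressed. By Theorem 11, it is equivalent to asking whether decision lists can be learned in polynomial time with $N^{1-\epsilon}\,\mathrm{poly}(n,s)$ mistakes per exception.
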